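# EXACT BLIND RECOVERY IN INCOHERENT DICTIONARIES WITH DETERMINISTIC PHASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Oymak and Hassibi showed that basis pursuit in a known incoherent dictionary does not need random phases, provided the support is random and independent of them. We show that the dictionary need not be known either. Fix any coefficient array with polynomially many columns, bounded entries, and rows of mean square at least one. Keep each entry independently with probability $m/N$, and observe the columns without noise through an unknown $d\times N$ dictionary $\Phi$ of coherence $\mu$. Suppose that $(\mu+\frac mN\|\Phi\|^2)\log N\le c\|\Phi\|^{-2\gamma}$, for any fixed $\gamma>0$ and a small constant $c$. Given enough columns, our algorithm recovers every atom and every coefficient with high probability, up to the unavoidable symmetries. Accuracy $\varepsilon$ takes time polynomial (of large degree) in $N$ and $\log(1/\varepsilon)$. For an incoherent pair of orthonormal bases this permits sparsity of order $d/\log d$. If the phases may depend on the supports, exact recovery is in general impossible.

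***Index Terms*—** dictionary learning, deterministic phases, incoherent dictionary, duality in optimization, sum of squares

## 1. INTRODUCTION

Suppose that we observe $y_j=\Phi x_j$ for $j=1,\dots,n$, where the $x_j$ are sparse and $\Phi\in\mathbb C^{d\times N}$ is a possibly overcomplete dictionary. If $\Phi$ is known, each $x_j$ can be sought by basis pursuit. In *blind* recovery, or dictionary learning, both factors of
$$Y=\Phi X=\sum_{a=1}^N\varphi_a x^a$$
are unknown. Here $\varphi_a$ is a column (atom) of $\Phi$ and $x^a$ is a row of $X$. The goal is to find the $N$ rank-one terms. They determine $\Phi$ and $X$ up to the order of the atoms and one unimodular factor per atom.

**Background:** For known $\Phi$, Candès and Romberg [2] and Tropp [3] reached sparsity of order $d/\log d$ by making the support and the phases random. Li, Oymak and Hassibi [1] showed that the phases can be fixed arbitrarily in advance.

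For unknown $\Phi$, fixed phases cause a further difficulty. The observation $y_j$ has an unknown mean, which changes arbitrarily with $j$. At sparsity $m$ this mean can have length of order $m/\sqrt d$, far more than a single atom contributes. The moments of the data then lose the form on which spectral and tensor methods rely.

**Contributions:** Theorem 6.1 gives exact blind recovery in polynomial time with deterministic phases. By *exact* we mean that the true terms are the optimum of a semidefinite program, and that the number of samples does not depend on the accuracy.

- For dictionaries of bounded norm, such as pairs of orthonormal bases, it suffices that $\mu\le c/\log N$ and $m\le cN/\log N$.
- For tight frames of any redundancy and any fixed $\gamma>0$, it suffices that $\mu$ and $m/d$ are at most $c(d/N)^\gamma/\log N$.

We assume Bernoulli supports, bounded coefficients whose rows have mean square bounded below, and polynomially many noiseless samples. Theorem 6.2 shows that the independence of phases and supports, which is the hypothesis of [1], cannot be dropped.

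The idea is to take moments of *dual vectors* instead of moments of the data. The auxiliary random support of [1] produces dual vectors that are centered, whatever the phases are. We adapt them into a certificate for the whole factorization, and show that it lies in a convex set on which the directions with large moments can be listed efficiently. Optimizing over this set reveals a new atom in every round, until all have been found.

## 2. BACKGROUND AND NOTATION

The norm $\|\cdot\|$ is Euclidean or spectral, and $\|H\|_{1\to2}$ is the largest column norm of $H$. Subscripts that are sets select columns or submatrices, and $I_\Gamma$ is the coordinate projection onto $\Gamma$. The symbol $\circ$ denotes the entrywise product. We set $\operatorname{sgn}(x)=x/|x|$ and $\operatorname{sgn}(0)=0$.

The dictionary has unit columns, with $d\le N$ and $N\ge2$. Put
$$G=\Phi^*\Phi,\qquad \mu=\max_{a\ne i}|G_{ai}|,\qquad \sigma=\|\Phi\|^2\ge1 .$$
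For a unit vector $\psi$ let $P_\psi=I-\psi\psi^*$, and let $P_a=P_{\varphi_a}$.

**Definition 2.1.** *Let $K,m\ge1$ and $\theta=m/N$. Fix $B\in\mathbb C^{N\times n}$ with*
$$|b_{aj}|\le K,\qquad \frac1n\sum_j|b_{aj}|^2\ge1\quad\text{for every }a.$$
*Let $T_1,\dots,T_n$ be independent sets, each containing every index of $\{1,\dots,N\}$ independently with probability $\theta$. In the* deterministic phase model, *$x_{aj}=b_{aj}$ for $a\in T_j$, and $x_{aj}=0$ otherwise.*

Fix $\gamma>0$. The standing hypothesis, up to and including Theorem 6.1, is
$$(\mu+\theta\sigma)\log N\le\kappa:=c\,\sigma^{-\gamma},\qquad N^C\le n\le N^s. \tag{1}$$

**Constants.** Put $r=\lceil1/\gamma\rceil$, $\eta=1/40$ and $\tau=1/(100K^2)$. For an even integer $\ell$ put
$$k=2\ell,\qquad \alpha=\frac1{4kK},\qquad\delta=\frac{\alpha^2}4 .$$
We fix $\ell=\ell(K,\gamma)$ so large that
$$\ell\ge(r+2)^2,\qquad \frac{80}{\sqrt{\tau\ell}}\le\frac{\eta^2}4,\qquad 100(1-3\eta^2)^\ell\le\delta,\qquad 1608\cdot5^{1-k}\le\delta. \tag{2}$$
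Next $C=C(K,\gamma)$ is taken large, $s\ge C$ is arbitrary, and finally $c=c(K,\gamma,s)$ is taken small. Constants in $O(\cdot)$ may depend on $K,\gamma,s$, but not on $c$. Since $\theta\ge1/N$, a small $c$ forces $N$ to be large. Note that $\sigma\kappa^r\le c$.

**Sums of squares.** For matrices, $\preceq$ is the semidefinite order. For real-valued polynomials, $f\preceq g$ means that $g-f$ is a sum of squares, where a complex variable counts as two real ones. Positive semidefinite Hermitian forms, nonnegative univariate polynomials and nonnegative binary forms are all sums of squares.

For $w\in\mathbb C^d$ we have
$$\sum_a|w^*\varphi_a|^{2i}\preceq\sigma\|w\|^{2i}\quad(i\ge1),\qquad \sum_a\varphi_a^{\otimes i}(\varphi_a^{\otimes i})^*\preceq2I\quad(i\ge r+2). \tag{3}$$
The first bound follows from its case $i=1$ and $|w^*\varphi_a|^2\preceq\|w\|^2$. For the second, the Gram matrix of the vectors $\varphi_a^{\otimes i}$ has absolute off-diagonal row sums at most $\mu^{i-2}\sigma\le1$.

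## 3. PREVIOUS WORK

Our starting point is Theorem 6.1 of [1].

**Theorem 3.1** (Li, Oymak and Hassibi)**.** *Fix a phase for every index, and let $T$ be a uniformly random set of size $m\ge2$, with $N\ge32$ and $s\ge1$. If $\sqrt{\mu^2ms\log N}+m\sigma/N$ is below an absolute constant, then with probability at least $1-N^{-s}$ basis pursuit recovers the vectors with support $T$ and those phases.*

Suppose that $\sigma$ is bounded, $N\ge2d$ and $m\ge\log N$. The Welch bound gives $\mu^2\ge1/N$. Hence the hypothesis of Theorem 3.1, with a smaller constant, implies the first condition in (1). In this range, not knowing $\Phi$ costs only a constant factor in sparsity.

Earlier blind guarantees restrict the distribution of the nonzero values.

- Square dictionaries are recovered from independent symmetric values in [6], and at linear sparsity in [7].
- Overcomplete dictionaries are recovered from centered random values below sparsity $\sqrt d$ in [8], and up to about $d^{2/3}$ in [9].
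- Novikov and White [10] reach arbitrary accuracy at sparsity $d/\log^{6+\epsilon}d$. They assume a nearly tight frame with the restricted isometry property, and independent symmetric values.
- The sum-of-squares methods of [11, 12] reach linear sparsity at bounded norm. In polynomial time they give constant accuracy, and they require the non-square monomials of a given degree in the coefficients to have mean zero.
- Independent component analysis [13] applies to identically distributed samples with independent coordinates.

None of these covers Definition 2.1. To our knowledge, no exact polynomial-time guarantee was known for overcomplete dictionaries in that model beyond sparsity $\sqrt d$.

We borrow several ideas. The auxiliary support with weights $1$ and $-1/2$ is from [1]. Convex formulations of factorization that mix $\ell_1$ and $\ell_2$ costs appear in [14]. A stationarity condition like (C2) below is used in the local analysis of [15]. Rounding by Gaussian contraction under spectral constraints is from [12, 16].

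We also need a result of Tropp [4], in the form given in [5, Theorem 3.2].

**Theorem 3.2** (Tropp)**.** *Let $\Gamma$ contain each index independently with probability $p$, where $p\sigma\le1/4$. For $q=2\log N$ and an absolute constant $C_0$,*
$$\big(\mathbb E\|G_{\Gamma\Gamma}-I\|^q\big)^{1/q}\le C_0\big(\mu\log N+\sqrt{p\sigma\log N}\big),$$
$$\big(\mathbb E\max_{a\notin\Gamma}\|\Phi_\Gamma^*\varphi_a\|^q\big)^{1/q}\le C_0\big(\mu\sqrt{\log N}+\sqrt{p\sigma}\big).$$

## 4. CONCENTRATION AND MOMENT INEQUALITIES

For independent centered complex variables with $|Z_i|\le a_i$, Hoeffding's inequality [1, Lemma 4.1] gives
$$\mathbb P\Big\{\Big|\sum Z_i\Big|\ge t\Big\}\le4\exp\Big(-\frac{t^2}{4\sum a_i^2}\Big).$$
Call a quantity *negligible* if it is at most $N^{C'}n^{-1/4}$, where $C'$ depends only on $K$ and $\gamma$. An average of $n$ independent variables, each bounded by such a power of $N$, is negligibly far from its mean except with probability $4e^{-\sqrt n/4}$. We choose $C$ so that every negligible quantity below is at most $1/N$.

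We use two bounds for $D\times D$ Hermitian matrices from [17]. For fixed $R_i$ and independent standard Gaussians $g_i$,
$$\mathbb P\Big\{\Big\|\sum g_iR_i\Big\|\ge t\Big\}\le2D\exp\Big(-\frac{t^2}{2\|\sum R_i^2\|}\Big). \tag{4}$$
For independent random $R_i$ with $0\preceq R_i\preceq\lambda I$, and $t\ge2e\|\sum\mathbb ER_i\|$,
$$\mathbb P\Big\{\Big\|\sum R_i\Big\|\ge t\Big\}\le D\,2^{-t/\lambda}. \tag{5}$$

**Lemma 4.1.** *Let $f$, $g$ and $f_a$ be complex-valued linear forms.*

*(a) $|f+g|^{2k}\succeq|f|^{2k}+2k|f|^{2k-2}\operatorname{Re}(\bar fg)$.*

*(b) $|f+g|^{2k}\preceq6|f|^{2k}+O(1)|g|^{2k}$.*

*(c) Let $\xi_a$ be independent centered real variables with independent copies $\xi_a'$. If $\mathbb E(\xi_a-\xi_a')^{2i}\le\lambda$ for $1\le i\le k$, then*
$$\mathbb E\Big|\sum_af_a\xi_a\Big|^{2k}\preceq\lambda\sum_a|f_a|^{2k}+(2k)!\sum_{t=2}^k\lambda^t\sum_{\substack{k_1+\dots+k_t=k\\k_i\ge1}}\ \prod_{i=1}^t\sum_a|f_a|^{2k_i}.$$

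*Proof.* (a) Since $k$ is even, the binary form $F_1^k-F_2^k-kF_2^{k-1}(F_1-F_2)$ is nonnegative. Substitute $F_1=|f+g|^2$ and $F_2=|f|^2$, and discard $k|f|^{2k-2}|g|^2$.

(b) Now let $F_1=(1+1/k)|f|^2$ and $F_2=(1+k)|g|^2$. Then $|f+g|^2\preceq F_1+F_2$, so $|f+g|^{2k}\preceq(F_1+F_2)^k$. The binary form $2F_1^k+C_kF_2^k-(F_1+F_2)^k$ is nonnegative for large $C_k$, and $2e<6$.

(c) By (a) and $\mathbb E\xi'_a=0$, replacing $\xi_a$ by $\xi_a-\xi_a'$ increases the left side in the order $\preceq$. Expand the resulting expectation. Only monomials in which every index occurs an even number of times survive.

Consider one with distinct indices $a_1,\dots,a_t$ of multiplicities $2k_1,\dots,2k_t$. Splitting the factors of each index into halves writes it as $F_1F_2$ with $|F_1|^2=|F_2|^2=\prod_i|f_{a_i}|^{2k_i}$. Its real part is therefore $\preceq\prod_i|f_{a_i}|^{2k_i}$, and its weight lies in $[0,\lambda^t]$. Given indices and multiplicities arise at most $(2k)!$ times, and exactly once if $t=1$. □

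Let $\mathcal H=(\mathbb C^d)^{\otimes\ell}$. Call a Hermitian matrix $M$ on $\mathcal H\otimes\mathcal H$ *admissible* if
$$0\preceq M\preceq200I,\qquad\operatorname{tr}_1M\preceq200I,\qquad\operatorname{tr}_2M\preceq200I,$$
where $\operatorname{tr}_1,\operatorname{tr}_2$ are the partial traces. Write $M(w)=(w^{\otimes k})^*Mw^{\otimes k}$. A unit vector $\psi$ *covers* a unit vector $w$ if $\|P_\psi w\|\le\eta$.

**Lemma 4.2.** *Given an admissible $M$, a randomized algorithm produces in time $N^{O(1)}$ a list of unit vectors with the following property. Each fixed unit vector $w$ with $M(w)\ge\tau$ is covered by the list with probability at least $1-e^{-N}$.*

*Proof.* Let $\mathcal R(Z)=\operatorname{tr}_1[(Z\otimes I)M]$, and let $(H_i)$ be an orthonormal basis of the Hermitian matrices on $\mathcal H$. One trial proceeds as follows.

Draw $Z=\sum g_iH_i$ and compute an orthonormal eigenbasis of $\mathcal R(Z)$. For each eigenvector $f$, let $\varrho$ be the average of the $\ell$ one-factor marginals of $ff^*$. This is a positive semidefinite $d\times d$ matrix of trace one. Let $F$ be the span of its eigenvectors with eigenvalue at least $1/\ell$, so that $\dim F\le\ell$. Add an $\eta/2$-net of the unit sphere of $F$ to the list.

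To analyze the trial, put $\hat w=w^{\otimes\ell}$. By rotation invariance we may assume $H_1=\hat w\hat w^*$. The matrix $S=\mathcal R(H_1)$ satisfies $S\succeq0$, $\operatorname{tr}S\le200$ and $\hat w^*S\hat w\ge\tau$. Since $M=\sum H_i\otimes\mathcal R(H_i)$,
$$\sum_i\mathcal R(H_i)^2=\operatorname{tr}_1M^2\preceq200^2I.$$
By (4), with probability at least $1/2$,
$$\Big\|\sum_{i>1}g_i\mathcal R(H_i)\Big\|\le t_0:=200\sqrt{2\log(4N^\ell)}.$$
Independently, $g_1\ge4t_0/\tau$ with probability $N^{-O(1)}$.

Suppose both events occur. Then $S'=\mathcal R(Z)/g_1$ satisfies $\|S'-S\|\le\tau/4$. Each eigenvalue of $S'$ above $\tau/2$ is at most twice the corresponding eigenvalue of $S$, so these eigenvalues sum to at most $400$. They contribute at least $\tau/4$ to $\hat w^*S'\hat w\ge3\tau/4$. Hence some eigenvector $f$ has $|f^*\hat w|^2\ge\tau/1600$.

For this $f$, let $\lambda=\operatorname{dist}(w,F)^2$. If $\lambda>0$, let $u$ be the normalized component of $w$ orthogonal to $F$. Let $\Pi$ be the average of the $\ell$ projections that apply $uu^*$ to one tensor factor. Then
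$$\|\Pi f\|^2\le f^*\Pi f=u^*\varrho u\le\frac1\ell,\qquad\|\Pi\hat w-\lambda\hat w\|^2=\frac{\lambda(1-\lambda)}\ell\le\frac1\ell.$$
Thus $\lambda|f^*\hat w|\le2/\sqrt\ell$, and (2) gives $\lambda\le\eta^2/4$. So a point of the net covers $w$. Repeating the trial $N^{O(1)}$ times proves the lemma. □

## 5. DUALITY

### 5.1. Certificates

We describe a rank-one matrix $wz^T$ by variables $w\in\mathbb C^d$, $\rho\in\mathbb R^n$ and $\zeta\in\mathbb C^n$, where $z_j=\rho_j^2\zeta_j$ and
$$\|w\|^2=1,\qquad|\zeta_j|^2=1,\qquad\frac1{\theta n}\sum_j\rho_j^4=1. \tag{6}$$
Its cost, and the pairing of $d\times n$ matrices, are
$$J=\alpha+\frac1{\theta n}\sum_j\rho_j^2,\qquad\langle V,R\rangle=\frac1{\theta n}\operatorname{Re}\operatorname{tr}(R^*V).$$

For a unit vector $\psi$, let $\mathcal P_\psi$ be the cone of linear functionals $\tilde{\mathbb E}$ on real polynomials of degree at most $2k$ in these variables such that, whenever the degrees permit:

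- $\tilde{\mathbb E}$ vanishes on polynomial multiples of the equations (6);
- $\tilde{\mathbb E}f^2\ge0$ and $\tilde{\mathbb E}[f^2(\eta^2-\|P_\psi w\|^2)]\ge0$ for all $f$;
- $|\tilde{\mathbb E}f|\le n^k\tilde{\mathbb E}1$ for each monomial $f$.

These are unnormalized pseudo-expectations, and we extend them linearly to complex-valued polynomials. The cone has a semidefinite description of size $n^{O(1)}$. It contains the evaluation at any solution of (6) for which $\psi$ covers $w$.

Put $\omega_a=(\frac1{\theta n}\sum_j|x_{aj}|^2)^{1/2}$ and $z_{aj}=x_{aj}/\omega_a$. Then $Y=\sum_a\omega_a\varphi_az_a^T$. Each pair $(\varphi_a,z_a)$ comes from a solution of (6), whose cost we call $J_a$.

**Definition 5.1.** *A matrix $V=[v_1,\dots,v_n]$ is a* dual certificate *if the following hold for all $a$ and $j$.*

*(C1) $\varphi_a^*v_j=\operatorname{sgn}(x_{aj})+\alpha z_{aj}$ if $x_{aj}\ne0$, and $|\varphi_a^*v_j|\le3/4$ otherwise.*

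*(C2) $P_a\sum_jv_j\bar x_{aj}=0$.*

*(C3) $\frac1{\theta n}\sum_{j:\,a\in T_j}P_av_jv_j^*P_a\preceq\delta P_a$.*

*(C4) $\frac1{\theta n}\sum_j|w^*v_j|^{2k}\preceq100\sum_i|w^*\varphi_i|^{2k}+\delta\|w\|^{2k}$, as forms in $w$.*

By (C1), a dual certificate satisfies
$$\langle V,Y\rangle=\sum_a\omega_aJ_a. \tag{7}$$

Say that $\psi$ is *near $a$* if $\|P_a\psi\|\le3\eta$, and *far* if it is near no index. Since $\mu$ is small, $\psi$ is near at most one index.

**Lemma 5.2.** *Let $V$ be a dual certificate, $\psi$ a unit vector and $\tilde{\mathbb E}\in\mathcal P_\psi$. Then*
$$\tilde{\mathbb E}\big[J-\langle V,wz^T\rangle\big]\ge\frac\alpha4\cdot\begin{cases}\tilde{\mathbb E}1&\text{if $\psi$ is far},\\[2pt] \tilde{\mathbb E}\Big[\|P_aw\|^2+\frac1{\theta n}\sum_{j:\,x_{aj}=0}\rho_j^4\Big]&\text{if $\psi$ is near $a$}.\end{cases}$$

*Proof.* In this proof $\preceq$ is taken modulo (6), and all degrees are at most $2k$. Put $h_j=\alpha\rho_j^2$ and
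$$F_j=2h_j\big(\operatorname{Re}(\bar\zeta_j\,w^*v_j)-1\big)-h_j^2.$$
By (6),
$$2\alpha\big(J-\langle V,wz^T\rangle\big)=\alpha^2-\frac1{\theta n}\sum_jF_j. \tag{8}$$

We need two preliminary bounds. Let $t$ be a linear form, $0<\lambda\le1$ and $q=|t/\lambda|^2$. Then $2(\operatorname{Re}\bar\zeta_jt-\lambda)\preceq\lambda(q-1)\preceq q^\ell$, because $q^\ell-q+1$ is nonnegative on $\mathbb R$. Also $h_jq^\ell\preceq\frac12(h_j^2+q^k)$. Therefore
$$2h_j(\operatorname{Re}\bar\zeta_jt-\lambda)-h_j^2\preceq\tfrac12|t/\lambda|^{2k}-\tfrac12h_j^2. \tag{9}$$

Next put $u_a=w^*\varphi_a$ and $D_a=\|P_aw\|^2=1-|u_a|^2$. From $P_aw=(\psi^*w)P_a\psi+P_aP_\psi w$ we get
$$\tfrac12\|P_a\psi\|^2|\psi^*w|^2-\|P_\psi w\|^2\preceq D_a\preceq2\|P_a\psi\|^2+2\|P_\psi w\|^2.$$
Hence, for every sum of squares $f$ of degree at most $2k-2$,
$$\tilde{\mathbb E}[fD_a]\le\tfrac1{80}\tilde{\mathbb E}f\ \text{ if $\psi$ is near $a$},\qquad\tilde{\mathbb E}[fD_a]\ge3\eta^2\,\tilde{\mathbb E}f\ \text{ otherwise}. \tag{10}$$

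*Suppose $\psi$ is far.* Applying (10) $\ell$ times and then (3) gives
$$\sum_a\tilde{\mathbb E}|u_a|^{2k}\le(1-3\eta^2)^\ell\sum_a\tilde{\mathbb E}|u_a|^{2\ell}\le2(1-3\eta^2)^\ell\,\tilde{\mathbb E}1.$$
By (9) with $\lambda=1$, (C4) and (2), we obtain $\frac1{\theta n}\sum_j\tilde{\mathbb E}F_j\le2\delta\,\tilde{\mathbb E}1$. Since $2\delta=\alpha^2/2$, the claim follows from (8).

*Suppose $\psi$ is near $a$.* Write $w^*v_j=u_a\varphi_a^*v_j+t_j$, where $t_j=(P_aw)^*v_j$. For every constant $\beta\in\mathbb C$ we have $\operatorname{Re}(\bar\zeta_ju_a\beta)\preceq|\beta|$, since $|\zeta_j|^2=1$ and $|u_a|^2\preceq1$.

If $x_{aj}\ne0$, take $\beta=\operatorname{sgn}(x_{aj})$. By (C1),
$$F_j\preceq2h_j\operatorname{Re}\big(\bar\zeta_j(\alpha u_az_{aj}+t_j)\big)-h_j^2\preceq|\alpha u_az_{aj}+t_j|^2.$$
When we sum over these $j$, the cross term vanishes by (C2). So (C3) yields
$$\frac1{\theta n}\sum_{j:\,x_{aj}\ne0}F_j\preceq\alpha^2(1-D_a)+\delta D_a.$$

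If $x_{aj}=0$, take $\beta=\varphi_a^*v_j$. Then (C1) and (9) with $\lambda=1/4$ give $F_j\preceq\frac12|4t_j|^{2k}-\frac12h_j^2$. Substitute $P_aw$ for $w$ in (C4), and use (3), (10) and (2):
$$\frac1{2\theta n}\sum_j\tilde{\mathbb E}|4t_j|^{2k}\le\frac{201}2\,16^k\,\tilde{\mathbb E}D_a^k\le1608\cdot5^{1-k}\,\tilde{\mathbb E}D_a\le\delta\,\tilde{\mathbb E}D_a.$$
Inserting the two sums into (8) completes the proof. □

### 5.2. Construction of a certificate

The dual vector of [1] is built from the pseudoinverse of $\Phi_\Gamma$, where $\Gamma$ is an enlarged support. To obtain (C2), we need instead a system biorthogonal to $\Phi_\Gamma$ whose members are *unbiased* estimates of the atoms.

Let $\Gamma$ contain each index independently with probability $p=3\theta$. Call $\Gamma$ *regular* if $\|G_{\Gamma\Gamma}-I\|\le1/2$. Let $\mathcal A$ be the space of $d\times N$ matrices whose $a$th column is orthogonal to $\varphi_a$ for every $a$.

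For an $N\times N$ matrix $H$ with zero diagonal, let $Q_\Gamma(H)$ be $\Phi_\Gamma G_{\Gamma\Gamma}^{-1}H_{\Gamma\Gamma}$, padded with zero columns outside $\Gamma$. If $\Gamma$ is not regular, set $Q_\Gamma(H)=0$. In both cases $Q_\Gamma(H)\in\mathcal A$. For $A\in\mathcal A$ define
$$H_A=\Phi^*(\Phi+A)-I,\qquad L(\Gamma,A)=(\Phi+A)I_\Gamma-Q_\Gamma(H_A),\qquad\mathcal T(A)=\tfrac1p\,\mathbb EQ_\Gamma(H_A).$$
For regular $\Gamma$, the matrix $L=L(\Gamma,A)$ satisfies
$$L_\Gamma=\Phi_\Gamma G_{\Gamma\Gamma}^{-1}+(I-\Phi_\Gamma G_{\Gamma\Gamma}^{-1}\Phi_\Gamma^*)A_\Gamma,\qquad\Phi_\Gamma^*L_\Gamma=I. \tag{11}$$

**Lemma 5.3.** *The affine map $\mathcal T$ has Lipschitz constant at most $2p\sigma$ in $\|\cdot\|_{1\to2}$. Its fixed point $A_0$ satisfies $\|A_0\|_{1\to2}\le4p\sigma$. Put $L=L(\Gamma,A_0)$ and $\Delta=L-\Phi I_\Gamma$. There is a family of regular sets, called* good, *of probability at least $1-N^{-3s}$, on which*
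$$\|\Delta\|^2=O(\kappa),\qquad\max_{a\notin\Gamma}\|L^*\varphi_a\|^2=O(\kappa/\log N).$$
*Moreover, $\|\mathbb E[1_{\rm good}\Delta\Delta^*]\|=O(\theta\sigma)$.*

*Proof.* Let $H$ have zero diagonal and put $S=\frac1p\mathbb EQ_\Gamma(H)\in\mathcal A$. If $u\perp\varphi_a$ is a unit vector, then both $\Phi^*u$ and $He_a$ vanish at the index $a$. By Cauchy–Schwarz,
$$|u^*Se_a|\le2\,\mathbb E\big[\|\Phi_\Gamma^*u\|\,\|(He_a)_\Gamma\|\ \big|\ a\in\Gamma\big]\le2p\sqrt\sigma\,\|H\|_{1\to2}.$$
Thus $\|S\|_{1\to2}\le2p\sqrt\sigma\|H\|_{1\to2}$. Since $\|\Phi^*A\|_{1\to2}\le\sqrt\sigma\|A\|_{1\to2}$ and $\|G-I\|_{1\to2}\le\sqrt\sigma$, the first two claims follow.

For arbitrary unit vectors $u$ and $u'$ we have $\mathbb E\|\Phi_\Gamma^*u\|^2\le p\sigma$ and, because $H$ has zero diagonal,
$$\mathbb E\|H_{\Gamma\Gamma}u'_\Gamma\|^2=p^3\|Hu'\|^2+p^2(1-p)\sum_a|u'_a|^2\|He_a\|^2.$$
Cauchy–Schwarz now gives
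$$\|S\|\le2\sqrt{p\sigma}\,\big(\|H\|_{1\to2}+\sqrt p\,\|H\|\big).$$
Take $H=H_{A_0}$, for which $S=A_0$, $\|H\|_{1\to2}\le2\sqrt\sigma$ and $\|H\|\le\sigma+\sqrt\sigma\|A_0\|$. Rearranging yields $p\|A_0\|^2=O(p^2\sigma^2)$.

Apply (5) to $A_0I_\Gamma A_0^*$, and Markov's inequality to Theorem 3.2. With probability at least $1-N^{-3s}$,
$$\|(A_0)_\Gamma\|^2=O(p^2\sigma^2\log N)=O\Big(\frac{\kappa^2}{\log N}\Big),$$
$$\|G_{\Gamma\Gamma}-I\|^2=O(\kappa),\qquad\max_{a\notin\Gamma}\|\Phi_\Gamma^*\varphi_a\|^2=O\Big(\frac\kappa{\log N}\Big).$$
These are the good sets. On them, (11) gives the bound on $L^*\varphi_a$. We also have $\|H_{\Gamma\Gamma}\|^2=O(\kappa)$, so that
$$\|\Delta^*u\|^2\le2\|(A_0)_\Gamma^*u\|^2+O(\kappa)\|\Phi_\Gamma^*u\|^2.$$
The right side is $O(\kappa)$ on good sets. Its expectation is at most $2p\|A_0\|^2+O(\kappa p\sigma)=O(\theta\sigma)$. □

**Lemma 5.4.** *With probability at least $1-\frac12N^{-s}$, a dual certificate exists, every $\omega_a$ lies in $[1/2,2K]$, and every $\Phi_{T_j}$ satisfies $\Phi_{T_j}^*\Phi_{T_j}\succeq\frac12I$.*

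*Proof.* Enlarge $T_j$ to $\Gamma_j$ by adding each other index independently with probability $2\theta/(1-\theta)$. Then $\Gamma_j$ has the law of $\Gamma$. Given $\Gamma_j$, its elements belong to $T_j$ independently with probability $1/3$. Following [1], set
$$\xi_{aj}=\begin{cases}1&a\in T_j,\\-1/2&a\in\Gamma_j\setminus T_j,\\0&a\notin\Gamma_j.\end{cases}$$
The entries of $\xi_j$ are independent and centered, both unconditionally and given $\Gamma_j$. All the $\Gamma_j$ are good except with probability $N^{-2s}$, which gives the claim about $\Phi_{T_j}$.

Let $\omega_a^0=(\frac1n\sum_j|b_{aj}|^2)^{1/2}\in[1,K]$. By Hoeffding's inequality, $|\omega_a-\omega_a^0|$ is negligible. Define
$$\beta_{aj}=\operatorname{sgn}(b_{aj})+\frac{\alpha b_{aj}}{\omega_a},\qquad\beta^0_{aj}=\operatorname{sgn}(b_{aj})+\frac{\alpha b_{aj}}{\omega^0_a}.$$
The numbers $\beta^0_{aj}$ are deterministic, differ negligibly from $\beta_{aj}$, and satisfy $|\beta^0_{aj}|\le1+1/(4k)$. Put
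$$v_j(A)=L(\Gamma_j,A)(\beta_j\circ\xi_j),\qquad v_j^0=L(\Gamma_j,A_0)(\beta^0_j\circ\xi_j).$$
The vectors $v_j^0$ are independent and bounded by a fixed power of $N$.

*Condition (C2).* Let $\lambda_a=\frac1n\sum_j\beta^0_{aj}\bar b_{aj}\ge1/K$. Define an affine map $\mathcal U:\mathcal A\to\mathcal A$ by
$$\mathcal U(A)e_a=\frac1{\theta n\lambda_a}P_a\sum_jv_j(A)\,\bar x_{aj}.$$
Given $\Gamma_j$, each $\xi_{ij}$ with $i\ne a$ is centered and independent of $x_{aj}$. Consequently
$$\mathbb E\big[L(\Gamma_j,A)(\beta_j^0\circ\xi_j)\,\bar x_{aj}\big]=\tfrac13\beta^0_{aj}\bar b_{aj}\,\mathbb EL(\Gamma,A)e_a=\theta\beta^0_{aj}\bar b_{aj}\big(\Phi+A-\mathcal T(A)\big)e_a.$$
The phases of all the other atoms have dropped out.

Replace $\beta$ by $\beta^0$ in $\mathcal U$, at negligible cost, and apply Hoeffding's inequality to each coefficient of this affine map. We find that $\mathcal U$ differs negligibly from $A\mapsto A-\mathcal T(A)$. So $A\mapsto A-\mathcal U(A)$ has Lipschitz constant at most $1/2$ and moves $A_0$ negligibly. Its fixed point $A_1$ is negligibly far from $A_0$, and $\mathcal U(A_1)=0$.

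Set $v_j=v_j(A_1)$. Then (C2) holds exactly, and every $\|v_j-v_j^0\|$ is negligible.

*Condition (C1).* For $a\in\Gamma_j$, equation (11) gives $\varphi_a^*v_j=\beta_{aj}\xi_{aj}$, which meets the requirement. For $a\notin\Gamma_j$, condition on a good $\Gamma_j$. By Lemma 5.3 and Hoeffding's inequality, $|\varphi_a^*v_j^0|\le1/2$ except with probability $N^{-4s}$, once $c$ is small. A union bound over $a$ and $j$ gives (C1).

For the last two conditions, Hoeffding's inequality lets us replace the empirical moment matrices of the $v_j$ by the expected ones of the $v_j^0$. Sets that are not good contribute negligibly to these expectations, because $N^{-3s}\le1/n$. A Hermitian form in $w^{\otimes k}$ with negligible entries is $\preceq$ a negligible multiple of $\|w\|^{2k}$. It therefore suffices to bound the expectations for one fixed $j$, which we drop from the notation.

*Condition (C3).* For a unit vector $u\perp\varphi_a$, conditioning on $\Gamma$ removes the cross terms. Up to a negligible error,
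$$\mathbb E\big[|u^*v^0|^2\mid a\in T\big]\le2\,\mathbb E\big[\|L^*u\|^2\mid a\in\Gamma\big]\le4p\sigma+O(\kappa)\le\delta/2.$$

*Condition (C4).* Write $w^*v^0=f+g$, where
$$f=\sum_a(w^*\varphi_a)\beta_a^0\xi_a,\qquad g=w^*\Delta(\beta^0\circ\xi).$$

Apply Lemma 4.1(c) to $f$. We may take $\lambda=7\theta$, because $\mathbb E(\xi_a-\xi_a')^{2i}\le2p+4^kp^2$. Since $|\beta_a^0|^{2k}\le2$, the leading term is $\preceq14\theta\sum_a|w^*\varphi_a|^{2k}$. By (3), each remaining term is $\preceq O(1)\|w\|^{2k}$ times one of the following:

- $\theta(\theta\sigma)^{t-1}\le\theta\kappa$, if some $k_i\ge r+2$;
- $(\theta\sigma)^t\le\theta\sigma\kappa^r$ otherwise, since then $t\ge k/(r+1)\ge r+1$.

Both quantities are at most $c\theta$.

Apply Lemma 4.1(c) to $g$ conditionally on a good $\Gamma$, with $\lambda=4^k$. This gives
$$\mathbb E\big[|g|^{2k}\mid\Gamma\big]\preceq O(1)\|\Delta^*w\|^{2k}\preceq O(\kappa^{k-1})\|w\|^{2k-2}\|\Delta^*w\|^2.$$
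By Lemma 5.3, $\mathbb E[1_{\rm good}|g|^{2k}]\preceq O(\kappa^{k-1}\theta\sigma)\|w\|^{2k}\preceq O(c\theta)\|w\|^{2k}$. Lemma 4.1(b) now yields, up to a negligible error,
$$\frac1\theta\,\mathbb E|w^*v^0|^{2k}\preceq84\sum_a|w^*\varphi_a|^{2k}+O(c)\|w\|^{2k}.$$
This proves (C4) for small $c$.

The total failure probability is at most $N^{-2s}+nN^{1-4s}+N^{O(1)}e^{-\sqrt n/4}\le\frac12N^{-s}$. □

## 6. MAIN RESULTS

Running time is measured in arithmetic operations, with Gaussian samples available at unit cost.

**Theorem 6.1.** *For every $K\ge1$ and $\gamma>0$ there are a constant $C$ and a randomized algorithm such that, for each $s\ge C$, the following holds with some $c=c(K,\gamma,s)>0$. Let $X$ follow Definition 2.1 with $N^C\le n\le N^s$, and let $\Phi$ be any dictionary with*
$$\Big(\mu+\frac mN\|\Phi\|^2\Big)\log N\le c\,\|\Phi\|^{-2\gamma}.$$
*Given $Y=\Phi X$, $N$, $m$ and $\varepsilon\in(0,1/2)$, the algorithm runs in time polynomial in $n$ and $\log(1/\varepsilon)$. With probability at least $1-N^{-s}$ it returns $N$ matrices which, after reordering, satisfy*
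$$\|R_a-\varphi_ax^a\|_F\le\varepsilon\qquad\text{for all }a.$$

By conditioning, $B$ may also be random, with any dependence across atoms and samples. It need only satisfy the bounds in Definition 2.1 and be independent of the supports. Real dictionaries with real signs are a special case.

**The algorithm.** Begin with an empty list $\mathcal L$ and repeat the following $N$ times. Solve, to within $\alpha/4$, the program
$$\begin{aligned}\max_{V,M}\ \ &\langle V,Y\rangle\\ \text{subject to}\ \ &M\text{ admissible},\qquad\frac1{\theta n}\sum_j|w^*v_j|^{2k}\preceq M(w)+\delta\|w\|^{2k},\\&\tilde{\mathbb E}\big[J-\langle V,wz^T\rangle\big]\ge0\quad\text{for all }\psi\in\mathcal L,\ \tilde{\mathbb E}\in\mathcal P_\psi.\end{aligned}\tag{D}$$
Then apply Lemma 4.2 to $M$ and add its output to $\mathcal L$.

After these rounds, solve to within $\varepsilon_1$ (chosen below) the semidefinite program
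$$\min_{\tilde{\mathbb E}_\psi\in\mathcal P_\psi}\ \sum_{\psi\in\mathcal L}\tilde{\mathbb E}_\psi J+\Big\|Y-\sum_{\psi\in\mathcal L}\tilde{\mathbb E}_\psi[wz^T]\Big\|_F. \tag{P}$$
Discard each $\psi$ with $\tilde{\mathbb E}_\psi1\le4\varepsilon_1/\alpha$. Group the rest by the relation $|\psi^*\psi'|>1/2$, and output the sum of the matrices $\tilde{\mathbb E}_\psi[wz^T]$ over each group.

*Proof of Theorem 6.1.* We work on the event of Lemma 5.4 and let $V^\star$ be a dual certificate.

*Step 1: the list covers every atom.* Let $M^\star=100\sum_a\varphi_a^{\otimes k}(\varphi_a^{\otimes k})^*$, which is admissible by (3). By (C4) and Lemma 5.2, the pair $(V^\star,M^\star)$ is feasible for (D), whatever the list is. By (7), the computed solution $(V,M)$ therefore satisfies
$$\sum_a\omega_a\big(\langle V,\varphi_az_a^T\rangle-J_a\big)\ge-\alpha/4.$$

If $\varphi_a$ is already covered by some $\psi\in\mathcal L$, then evaluation at $(\varphi_a,z_a)$ belongs to $\mathcal P_\psi$, so the $a$th term is nonpositive. Suppose some atom is uncovered. Since all $\omega_a\ge1/2$, some uncovered atom has $\langle V,\varphi_az_a^T\rangle\ge J_a-\alpha/2$. With $t_j=|\varphi_a^*v_j|$, this implies
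$$\frac1{\theta n}\sum_j|z_{aj}|\,(t_j-1)_+\ge\frac\alpha2.$$
By Cauchy–Schwarz and the inequality $t^k\ge k(t-1)_+$,
$$M(\varphi_a)\ge\frac1{\theta n}\sum_jt_j^{2k}-\delta\ge\frac{(k^2-1)\alpha^2}4\ge\tau.$$
Lemma 4.2, run with fresh randomness, covers this atom except with probability $e^{-N}$. After $N$ rounds all atoms are covered, except with probability $Ne^{-N}\le\frac12N^{-s}$.

*Step 2: (P) returns the true terms.* Evaluate (C4) at coordinate vectors and use Jensen's inequality to get $\|V^\star\|_F^2\le2nN$. Since $\theta\ge1/N$ and $n\ge N^C$, it follows that $|\langle V^\star,R\rangle|\le\frac12\|R\|_F$ for all $R$.

Consider a feasible point of (P), with residual $E=Y-\sum_\psi\tilde{\mathbb E}_\psi[wz^T]$. Its objective value exceeds $\langle V^\star,Y\rangle$ by at least
$$\sum_\psi\tilde{\mathbb E}_\psi\big[J-\langle V^\star,wz^T\rangle\big]+\tfrac12\|E\|_F. \tag{12}$$
All these terms are nonnegative by Lemma 5.2. By Step 1 the true decomposition is feasible, and by (7) its value is $\langle V^\star,Y\rangle$. It is therefore optimal, and at the computed solution (12) is at most $\varepsilon_1$.

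Write $\approx$ for equality up to $n^{O(1)}\sqrt{\varepsilon_1}$ in Frobenius norm. We have $\tilde{\mathbb E}_\psi1\le n^{O(1)}$ because $J\succeq\alpha$, and $\tilde{\mathbb E}_\psi\rho_j^4\le n\,\tilde{\mathbb E}_\psi1$ by (6). Positivity on squares gives the Cauchy–Schwarz inequalities
$$\|\tilde{\mathbb E}_\psi[wz_j]\|^2\le\tilde{\mathbb E}_\psi1\cdot\tilde{\mathbb E}_\psi\rho_j^4,\qquad\|P_a\tilde{\mathbb E}_\psi[wz_j]\|^2\le\tilde{\mathbb E}_\psi\|P_aw\|^2\cdot\tilde{\mathbb E}_\psi\rho_j^4. \tag{13}$$

By (13), the discarded vectors $\psi$ contribute $\approx0$. By Lemma 5.2, they include all the far ones. Two remaining vectors satisfy $|\psi^*\psi'|>1/2$ exactly when they are near the same index. Let $R_a$ be the sum over the group near $a$, with $R_a=0$ if this group is empty.

Lemma 5.2 and (13) show that $P_aR_a\approx0$, and that column $j$ of $R_a$ is $\approx0$ whenever $x_{aj}=0$. Hence $R_a\approx\varphi_a\hat x^a$ for some matrix $\hat X$ that vanishes wherever $X$ does. Since $E\approx0$, we get $\Phi(\hat X-X)\approx0$. Column $j$ of $\hat X-X$ is supported in $T_j$, and $\Phi_{T_j}^*\Phi_{T_j}\succeq\frac12I$. Therefore $\hat X\approx X$ and $R_a\approx\varphi_ax^a$.

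The choice $\varepsilon_1=\varepsilon^2n^{-C_1}$, for a large $C_1(K,\gamma)$, gives the stated accuracy. No group is empty, because $\|x^a\|\ge\frac12\sqrt{\theta n}\ge1$.

*Step 3: running time.* The list has size $N^{O(1)}$. Program (D) is convex by Lemma 4.1(a). Its feasible set is bounded by $n^{O(1)}$ and contains a ball of radius $n^{-O(1)}$ about $(0,d^{-\ell}I)$. The sum-of-squares constraint, and the constraint for each $\psi$, can be separated by a bounded semidefinite program over normalized functionals. Program (P) can be restricted to $\sum_\psi\tilde{\mathbb E}_\psi1\le\|Y\|_F/\alpha$, by comparison with the zero solution.

The ellipsoid method [18] thus solves both programs in the stated time. The sum-of-squares identities used above have coefficients of size $n^{O(1)}$. So violating the semidefinite constraints by $\varepsilon_1n^{-O(1)}$, with a sufficiently large exponent, does not affect the conclusion. □

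Our second theorem shows that the phases cannot be chosen after the supports, even when $\mu=0$ and $\|\Phi\|=1$.

**Theorem 6.2.** *Let $d=N$, let $h\ge4$ divide $N$, and draw the supports as in Definition 2.1. There are orthonormal bases $\Phi,\Phi'$ with $|\varphi_a^*\varphi'_i|\le1-2/h$ for all $a,i$ and with the following property. With probability at least $1-nm\,e^{-(h-1)\theta}$, some matrix $X$ with column supports $T_1,\dots,T_n$ and unimodular nonzero entries satisfies $\Phi X=\Phi'X$.*

*Proof.* Split the indices into blocks of size $h$, and let $\Pi$ be the orthogonal projection onto the vectors that are constant on blocks. Take $\Phi=I$ and $\Phi'=I-2\Pi$. The entries of $\Phi'$ have modulus at most $1-2/h$.

A given block meets a given $T_j$ in exactly one point with probability $h\theta(1-\theta)^{h-1}$. By a union bound, this never happens, with the stated probability. Whenever a block meets $T_j$ in $t\ge2$ points, assign to them the $t$ distinct $t$th roots of unity. Then $\Pi X=0$. □

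When $\theta$ is of order $1/\log N$ and $n$ is polynomial, $h$ can be of order $\log^2N$. Phases that depend on the supports can then force an error of order $1/\log N$ in the atoms, for any algorithm.
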